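# Polynomial Mixing-Time Bounds for the Affine-Invariant Ensemble Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stretch move of Goodman and Weare, the default algorithm of the package emcee. It samples a density on $\mathbb R^d$ with $N$ interacting walkers whose positions act as a learned preconditioner. It uses no gradients, and nothing explicitly stops the walkers from collapsing onto a hyperplane. We resolve the open problem of bounding its rate of convergence on log-concave targets. We show that: (i) for every log-concave target and every $N\ge d+2$, the spectral gap is at least $c/(Nd^{45})$, where $c$ is a universal constant; (ii) when the walkers start in a small ball, the mixing time is polynomial in $N$ and $d$ and logarithmic in the ratio of the target's scale to the ball's radius; and (iii) the threshold $d+2$ and the factor $1/N$ are optimal, and a factor of at least $d^3$ is unavoidable. The results need no smoothness, strong convexity, rounding or regularization. They extend to the sequential and randomly split implementations used in practice.

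## 1. Introduction

Sampling from a density known up to a constant is a basic step in Bayesian learning. The density is often badly conditioned, and the linear change of variables that would correct this is unknown. Ensemble samplers address the difficulty by running several walkers and using the differences between them as search directions (Gilks et al., 1994). We focus on the most widely used of these samplers, the stretch move (Goodman and Weare, 2010; Foreman-Mackey et al., 2013). It commutes with affine maps, so it performs equally on all affine images of a target. This symmetry does not tell us whether it performs well on any of them. In particular, a round ensemble on an ill-conditioned target is equivalent to a nearly flat ensemble on a round target.

Roberts and Gilks (1994) proved irreducibility for the closely related snooker algorithm. Huijser et al. (2022) documented slow convergence of the stretch move in high dimension, and Chen (2025) studied the dimensional scaling of ensemble moves on Gaussian targets. These works do not bound the mixing time. For a gradient-based relative, the ensemble Langevin diffusion, Garbuno-Inigo et al. (2020) proved convergence without a rate. The closest work is that of Tan and Chen (2026), who describe quantitative convergence of affine-invariant ensemble samplers as a basic open question. They prove geometric ergodicity of the diffusion, and of modified discretizations, when the potential has a bounded Hessian and is strongly convex outside a ball. We treat the unmodified stretch move, and our rate is the same for all log-concave targets. We are not aware of an earlier proof that this chain has a positive spectral gap, even for a Gaussian target.

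Other log-concave samplers remove the condition number through a separate rounding phase (Lovász and Vempala, 2007) or an explicit barrier (Kannan and Narayanan, 2012). Their guarantees have much smaller exponents than ours, and we do not improve the best complexity of log-concave sampling. Our result is that a fixed Markov chain in everyday use needs neither device.

Our analysis has two main parts. The first views a sequence of stretch moves as multiplication by a random stochastic matrix. A single move is confined to a line, but a full sweep has a density on a matrix group, and this density does not depend on the ensemble. The second part deals with collapse. We show that a random segment issuing from any ensemble moves away from the flat ensembles at a linear rate, at all scales simultaneously. This lets us transfer Euclidean isoperimetry to the stretch move.

Several tools are borrowed. The overall scheme is the conductance method (Lovász and Simonovits, 1993), combined with comparison along paths (Diaconis and Saloff-Coste, 1993). Densities of sweeps on a matrix group appear in the study of Kac's walk (Pillai and Smith, 2018). At a single point of a segment, our nondegeneracy estimate is a standard smoothed-analysis bound (Sankar et al., 2006), which we prove by the column-distance argument of Rudelson and Vershynin (2008).

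Section 2 proves the bounds for the chain that updates one random walker at a time. Section 3 applies them to practical implementations and related samplers, and Section 4 concludes.

## 2. The Stretch Move on Log-Concave Targets

Let $\pi$ be a probability density on $\mathbb R^d$. An *ensemble* is a matrix $X\in\mathbb R^{N\times d}$ whose rows $X_1,\dots,X_N$ are the walkers. For $i\ne j$, the move $P_{ij}$ draws $z$ from the standard stretch density $g(z)=(2z)^{-1/2}$ on $[1/2,2]$, proposes to replace $X_i$ by
$$X_i'=X_j+z(X_i-X_j),$$
and accepts with probability $\min\{1,z^{d-1}\pi(X_i')/\pi(X_i)\}$. Each $P_{ij}$ is reversible with respect to $\mu(X)=\prod_i\pi(X_i)$ (Goodman and Weare, 2010). We study
$$P=\frac1{N(N-1)}\sum_{i\neq j}P_{ij}.$$
Its Dirichlet form is $\mathcal E(F)=\langle F,(I-P)F\rangle_{L^2(\mu)}$. Its spectral gap $\gamma$ is the infimum of $\mathcal E(F)/\operatorname{Var}_\mu(F)$ over nonconstant $F\in L^2(\mu)$.

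### 2.1 Notation, Assumptions, and Main Ideas

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The sum of the absolute values of the entries is $|\cdot|_1$; this norm is submultiplicative. The letters $c,C$ denote positive universal constants that may change from line to line.

- **Assumption 1:** $d\ge2$ and $\pi\propto e^{-U}$, where $U:\mathbb R^d\to(-\infty,\infty]$ is convex.
- **Assumption 2:** $N\ge d+2$.

**Remark 1.** After changing $\pi$ on a null set and adding a constant to $U$, we may assume that $U$ is lower semicontinuous and $\min U=U(x_*)=0$. For $b>0$, the set $K_b=\{U\le b\}$ is then a convex body. We put $H(X)=\sum_iU(X_i)$, so that $\mu\propto e^{-H}$.

With $s=1-z$, the proposed ensemble is $T_{ij}(s)X$, where
$$T_{ij}(s)=I+s\,e_i(e_j-e_i)^\top .$$
This matrix fixes the all-ones vector $\mathbf 1$ and has determinant $1-s$. The map $X\mapsto T_{ij}(s)X$ has Jacobian $(1-s)^d$ and commutes with affine changes of coordinates on $\mathbb R^d$.

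Let $\Pi$ be an $(N-1)\times N$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. The *thickness* of an ensemble is
$$\sigma(X)=\sigma_{\min}(\Pi X)=\min_{\|v\|=1}\|\Pi Xv\|.$$
It is 1-Lipschitz in $\|\cdot\|_F$, and it vanishes exactly when the walkers lie in a hyperplane.

We first explain the argument informally. Up to polynomial factors, a sweep of moves from $Y$ explores a Euclidean ball of radius $\sigma(Y)$. Following a path with stretch moves therefore costs about $1/\sigma(Y)$ per unit length at $Y$, which is unbounded.

We will follow the segments $X_t=(1-t)X+tG$, where $G$ is Gaussian. When $N=d+2$, the flat ensembles form a set of codimension two, so a random segment misses them. We prove the stronger statement that $\sigma(X_t)\ge\epsilon t$ for all $t$, with $\epsilon$ independent of $X$. A given ensemble $Y$ can then be visited only at times $t\le\sigma(Y)/\epsilon$, and the total cost charged to it is
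$$\int_0^{\sigma(Y)/\epsilon}\frac{dt}{\sigma(Y)}=\frac1\epsilon .$$
The thickness cancels, which is why no regularization is needed.

The proof thus has three steps: (i) smoothing by a sweep, (ii) comparison with a Gaussian step along nondegenerate segments, and (iii) analysis of that step, by isoperimetry where $H$ is small and by a drift estimate where $H$ is large.

### 2.2 A Lower Bound on the Spectral Gap

Until the proof of Theorem 1, the number of walkers is $n=d+2$. Put $m=n(n-1)$ and
$$\theta=\frac1{2000m^2},\quad \delta=\frac{\theta}{160m},\quad R=4\sqrt n,\quad \epsilon=\frac1{2000d^3R},\quad u=16d\log n,\quad h=\frac3{nu}.$$
Fix a measurable set $S$ of ensembles and let $f=1_S$. Define $J=\sum_{i\ne j}J_{ij}$, where
$$J_{ij}=\int_0^{1/(2d)}\!\!\int |f(X)-f(T_{ij}(s)X)|\,\min\{\mu(X),\mu(T_{ij}(s)X)\}\,dX\,ds .$$
For $s$ in this range, both $g(1-s)$ and $(1-s)^{d-1}$ are at least $1/2$. Hence
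$$\mathcal E(f)\ge \frac J{8m}. \tag{1}$$
Our goal is to bound $\min\{\mu(S),\mu(S^c)\}$ by a polynomial multiple of $J$.

List the $m$ ordered pairs in a fixed order, and write $T_k$ and $J_k$ for the quantities attached to the $k$th pair. For $s\in[0,\theta]^m$, let
$$A_0(s)=I,\qquad A_k(s)=T_k(s_k)\cdots T_1(s_1).$$
These matrices are row-stochastic, and
$$|A_k(s)-I|_1\le(1+2\theta)^m-1\le4m\theta. \tag{2}$$
With $s$ uniform on $[0,\theta]^m$, define
$$\bar f(Y)=E\,f(A_m(s)Y),\qquad \omega(Y)=|\bar f(Y)-f(Y)|.$$
Thus $\omega(Y)$ is the probability that the sweep changes the value of $f$. Also let
$$w(Y)=\inf\{\mu(A_k(s)Y):0\le k\le m,\ s\in[0,\theta]^m\}.$$
This function is upper semicontinuous, hence measurable.

We begin with three lemmas, proved in Appendices A–C. The first relates sweeps to single moves. The second says that a sweep smooths $f$ at the scale of the thickness. The third controls the thickness along a random segment.

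**Lemma 1.** $\int\omega(Y)w(Y)\,dY\le 2J/\theta$.

**Lemma 2.** If $\sigma(Y)>0$ and $\|Y'-Y\|_F\le\delta\sigma(Y)/n$, then $|\bar f(Y')-\bar f(Y)|\le1/10$.

**Lemma 3.** Let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and put $X_t=(1-t)X+tG$. For every $X$, the event
$$\mathcal G_X=\{\|G\|\le R\ \text{ and }\ \sigma(X_t)\ge\epsilon t\text{ for all }t\in(0,1]\}$$
has probability at least $9/10$.

Subscripts $t$ and $h$ will always refer to points of this segment, and subscripts $i,j$ to walkers.

Next we divide the ensembles according to their potentials. Let $U_+(X)=\max_iU(X_i)$ and $U_-(X)=\min_iU(X_i)$. Put $b_0=u$, and $b_\ell=2^{\ell-1}u$ for $\ell\ge1$. The set $\{\mu>0\}$ is covered by
$$\begin{aligned}
\Omega_0&=\{U_+\le3u\},\\
\Omega_\ell&=\{2b_\ell<U_-\le4b_\ell,\ \ U_+-U_-\le u\},\qquad \ell\ge1,\\
\Omega_*&=\{U_+<\infty,\ \ U_+-U_->u\}.
\end{aligned}$$
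For every $\ell\ge0$, we have $U_+\le5b_\ell$ and $U_+-U_-\le3u$ on $\Omega_\ell$.

By John's theorem, every convex body in $\mathbb R^d$ has an affine image that lies between the balls of radii $R$ and $dR$ about the origin. When working on $\Omega_\ell$, we use such coordinates for $K_{b_\ell}$, and we define $\sigma$, $\|\cdot\|_F$ and $G$ in these coordinates. The functions $\bar f,\omega$, the measures $\mu(X)dX$ and $w(Y)dY$, and the number $J$ do not depend on this choice.

Convexity gives $K_{5b}\subset x_*+5(K_b-x_*)$. Therefore, for $X\in\Omega_\ell$ and $\|G\|\le R$,
$$\|X_i\|\le9dR,\qquad U(G_i)\le b_\ell,\qquad \|G-X\|_F\le V:=40dn. \tag{3}$$
For fixed $G$ and $t\le h$, the map $X\mapsto X_t$ has Jacobian
$$(1-t)^{nd}\ge1-3d/u\ge1/2. \tag{4}$$

For $X\in\Omega_\ell$, let $q_\ell(X)$ be the probability that $\mathcal G_X$ occurs and $f(X_h)\ne f(X)$. Put $Q_\ell=\int_{\Omega_\ell}q_\ell\,d\mu$. The next lemma is the central comparison.

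**Lemma 4.** $\sum_{\ell\ge0}Q_\ell\le Cn^{16.5}J$.

**Proof.** *Step 1: a segment that crosses the boundary of $S$ accumulates cost.* Let $X\in\Omega_\ell$ have $\sigma(X)>0$, as almost every $X$ does. We claim that on $\mathcal G_X$,
$$|f(X)-f(X_h)|\le4\omega(X)+4\omega(X_h)+\frac{4nV}{\delta}\int_0^h\frac{\omega(X_t)}{\sigma(X_t)}\,dt. \tag{5}$$
We may assume that the left side is $1$ and that $\omega(X),\omega(X_h)<1/4$. Replacing $f$ by $1-f$ if necessary, we have $\bar f(X)<1/4$ and $\bar f(X_h)>3/4$. Define
$$t_*=\inf\{t\in[0,h]:\bar f(X_t)\ge1/2\},\qquad r=\frac{\delta\sigma(X_{t_*})}{nV}>0,$$
and let $\mathcal I=[0,h]\cap[t_*-r,t_*+r]$.

By Lemma 2 and (3), the values of $\bar f(X_t)$ on $\mathcal I$ differ by at most $1/5$. At least one of them is $\ge1/2$, and the value at the left endpoint is $<1/2$. So they all lie in $[0.3,0.7]$. It follows that $\mathcal I$ contains neither $0$ nor $h$, and hence has length $2r$. On $\mathcal I$ we have $\omega(X_t)\ge1/4$ and $\sigma(X_t)\le2\sigma(X_{t_*})$. The integral in (5) is therefore at least $\delta/(4nV)$, which proves the claim.

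*Step 2: the density along the segment is large enough.* Let $X\in\Omega_\ell$, $\|G\|\le R$ and $t\le h$. Write $Y=X_t$ and $A=A_k(s)$. By convexity and (3),
$$U(Y_j)\le(1-t)U(X_j)+tb_\ell,\qquad U((AY)_i)\le\sum_jA_{ij}U(Y_j). \tag{6}$$
The numbers $U(X_j)$ differ by at most $3u$, and $3u|A-I|_1\le12um\theta\le1$. Summing over $i$ gives
$$H(AY)\le(1-t)H(X)+tnb_\ell+1. \tag{7}$$
For $\ell=0$, we have $tnb_0\le3$, so $\mu(X)\le e^4w(Y)$.

For $\ell\ge1$, we have $H(X)\ge2nb_\ell$, so (7) gives $\mu(X)\le e\,w(Y)$. Moreover, (6) gives $U_+(Y)\le5b_\ell$. If $U_+(Y)\le b_\ell$, then $H(AY)\le nb_\ell$, and we get the better bound $\mu(X)\le e^{-b_\ell}w(Y)$.

In all cases, then, $\mu(X)\le\chi_\ell(Y)w(Y)$, where
$$\chi_0=e^4,\qquad \chi_\ell(Y)=e\cdot1\{b_\ell<U_+(Y)\le5b_\ell\}+e^{-b_\ell}\quad(\ell\ge1).$$
At most three of the indicators are nonzero at any $Y$. Hence $\sum_{\ell\ge0}\chi_\ell\le64$.

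*Step 3: integration.* Multiply (5) by $\mu(X)1_{\mathcal G_X}$, and integrate over $X\in\Omega_\ell$ and $G$. For fixed $G$ and $t$, change variables to $Y=X_t$. By (4), Step 2 and the definition of $\mathcal G_X$,
$$\begin{aligned}
Q_\ell&\le2\int\chi_\ell(Y)\omega(Y)w(Y)\left(8+\frac{4nV}\delta\int_0^h\frac{1\{\epsilon t\le\sigma(Y)\}}{\sigma(Y)}\,dt\right)dY\\
&\le2\left(8+\frac{4nV}{\delta\epsilon}\right)\int\chi_\ell\,\omega\,w\,dY .
\end{aligned}$$
Summing over $\ell$ and applying Lemma 1, we obtain $\sum_\ell Q_\ell\le CnVJ/(\delta\epsilon\theta)$. The result follows from $nV\le Cn^3$, $\delta^{-1}\le Cn^6$, $\epsilon^{-1}\le Cn^{3.5}$ and $\theta^{-1}\le Cn^4$. ∎

We now show that a set with small boundary cannot lie mostly outside $\Omega_0$.

**Lemma 5.** $\mu(S)\le\frac43\,\mu(S\cap\Omega_0)+Cn^{16.5}J$.

**Proof.** The set $\Omega_*$ is the union of the sets $\Omega^{ij}=\{U_+<\infty,\ U(X_i)-U(X_j)>u\}$. For $X\in\Omega^{ij}$ and $s\in[1/(4d),1/(2d)]$, convexity gives
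$$\mu(T_{ij}(s)X)\ge e^{su}\mu(X)\ge n^4\mu(X).$$
Integrate the inequality $f(X)\le|f(X)-f(T_{ij}(s)X)|+f(T_{ij}(s)X)$ against $\mu$ over $\Omega^{ij}$, and average over $s$ in this interval. Since $(1-s)^d\ge1/2$, we obtain
$$\mu(S\cap\Omega^{ij})\le4dJ_{ij}+2n^{-4}\mu(S).$$
Summing over pairs and using $n\ge4$ gives
$$\mu(S\cap\Omega_*)\le4dJ+\mu(S)/8. \tag{8}$$

Next let $\ell\ge1$, $X\in\Omega_\ell$ and $\|G\|\le R$. From (6) and $H(X)\ge2nb_\ell$,
$$H(X_h)\le H(X)-hnb_\ell=H(X)-3\cdot2^{\ell-1}.$$
Using Lemma 3 and then (4),
$$\tfrac9{10}\,\mu(S\cap\Omega_\ell)\le Q_\ell+\int_{\Omega_\ell}E\big[1_{\{\|G\|\le R\}}f(X_h)\big]\,d\mu\le Q_\ell+2e^{-3\cdot2^{\ell-1}}\mu(S).$$
We have $\frac{20}9\sum_{\ell\ge1}e^{-3\cdot2^{\ell-1}}\le\frac18$. Summing over $\ell$ and using (8) and Lemma 4 therefore yields
$$\mu(S\setminus\Omega_0)\le\mu(S)/4+Cn^{16.5}J.$$
Rearranging completes the proof. ∎

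Inside $\Omega_0$ we use the following isoperimetric inequality (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). Suppose a convex body of diameter $D$ is partitioned into measurable sets $S_1,S_2,S_3$, and $\mu$ has a log-concave density on it. Then
$$\mu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}D\min\{\mu(S_1),\mu(S_2)\}. \tag{9}$$

**Lemma 6.** $\min\{\mu(S\cap\Omega_0),\mu(S^c\cap\Omega_0)\}\le Cn^{21}J$.

**Proof.** The set $\Omega_0=K_{3u}^n$ is a convex body, and by (3) its diameter is at most $72dn$. Let
$$S_3=\{X\in\Omega_0:q_0(X)>1/10\},\quad S_1=(S\cap\Omega_0)\setminus S_3,\quad S_2=(S^c\cap\Omega_0)\setminus S_3.$$
Then $\mu(S_3)\le10Q_0$.

By Lemma 3, $\Pr(X_h\in S)$ is at least $0.8$ for $X\in S_1$ and at most $0.2$ for $X\in S_2$. The law of $X_h$ is Gaussian with mean $(1-h)X$ and covariance $h^2I$. Two such laws whose means are within distance $h$ have total variation distance at most $1/2$. Hence $\operatorname{dist}(S_1,S_2)\ge h$.

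By (9), the minimum in the statement is at most
$$\mu(S_3)+\min\{\mu(S_1),\mu(S_2)\}\le\Big(1+\frac{36dn}h\Big)10Q_0\le Cn^4(\log n)\,Q_0 .$$
Now apply Lemma 4 and $\log n\le\sqrt n$. ∎

**Theorem 1.** Under Assumptions 1 and 2,
$$\gamma\ge\frac{c}{N\,d^{45}}.$$

**Proof.** First take $N=n$. The number $J$ is the same for $S$ and $S^c$. Applying Lemma 5 to both sets, and then Lemma 6 and (1), we get
$$\min\{\mu(S),\mu(S^c)\}\le Cn^{21}J\le Cn^{23}\mathcal E(1_S).$$
So the conductance $\Phi=\inf_{0<\mu(S)\le1/2}\mathcal E(1_S)/\mu(S)$ is at least $cn^{-23}$. Cheeger's inequality for reversible chains states that the gap is at least $\Phi^2/2$ (Lawler and Sokal, 1988). The gap with $n$ walkers therefore satisfies $\gamma_n\ge cn^{-46}$.

For general $N$, let $\mathcal W$ be a uniformly random set of $n$ walkers. Write $\operatorname{Var}_{\mathcal W}$ for the variance conditional on the walkers outside $\mathcal W$. Apply the bound just proved to the walkers in $\mathcal W$ and take expectations. A uniform ordered pair from $\mathcal W$ is a uniform ordered pair of walkers, so
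$$\mathcal E(F)\ge\gamma_n\,E\operatorname{Var}_{\mathcal W}(F).$$
Let $F=\sum_{\mathcal T}F_{\mathcal T}$ be the orthogonal Hoeffding decomposition for the product measure $\mu$, indexed by sets $\mathcal T$ of walkers. Then
$$E\operatorname{Var}_{\mathcal W}(F)=\sum_{\mathcal T\ne\emptyset}\Pr(\mathcal T\cap\mathcal W\ne\emptyset)\,\|F_{\mathcal T}\|_{L^2(\mu)}^2\ge\frac nN\operatorname{Var}_\mu(F).$$
Thus $\gamma\ge n\gamma_n/N$. The theorem follows because $n\le2d$. ∎

**Remark 2.** The usual Holley–Stroock comparison extends the theorem beyond log-concavity. Suppose the target is proportional to $\pi e^\zeta$, with $\pi$ log-concave and $0\le\zeta\le\beta$. With $n$ walkers, and up to a common normalizing factor, the Dirichlet form does not decrease and the variance grows by at most $e^{n\beta}$. The passage from $n$ to $N$ walkers uses only the product structure. The gap is therefore at least $ce^{-(d+2)\beta}/(Nd^{45})$.

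### 2.3 Finite-Time Bounds and Their Limits

To obtain a mixing time we must also control the negative part of the spectrum. The following lemma, proved in Appendix D, shows that rejections already do this.

**Lemma 7.** There is a universal $c_0>0$ such that $P_{ij}$ rejects with probability at least $c_0$ from every $X$ with $\mu(X)>0$. Consequently, every average $K$ of the kernels $P_{ij}$ satisfies $I+K\succeq2c_0I$ on $L^2(\mu)$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose the walkers are initialized independently from a density bounded by $M\pi$. Then the law $\nu_k$ of the ensemble after $k$ steps of $P$ satisfies
$$\|\nu_k-\mu\|_{\rm TV}\le M^{N/2}\exp\Big(-\frac{ck}{Nd^{45}}\Big).$$
In particular, suppose they start uniformly in a ball of radius $r$ on which $\pi\ge e^{-\beta}\max\pi$, and let $\Sigma$ be the covariance of $\pi$. Then the distance is at most $\alpha\in(0,1)$ once
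$$k\ge CNd^{45}\left(N\beta+Nd\log\frac{3\sqrt{d\|\Sigma\|}}r+\log\frac1\alpha\right).$$

**Proof.** By Theorem 1 and Lemma 7, $P$ has norm at most $1-c/(Nd^{45})$ on mean-zero functions. Apply this to $d\nu_0/d\mu-1$, whose squared $L^2(\mu)$ norm is at most $M^N$. This proves the first claim.

The entropy of $\pi$ is at least $-\log\max\pi$, and at most the entropy of a Gaussian with covariance $\Sigma$. Hence $\max\pi\ge(18\|\Sigma\|)^{-d/2}$. The ball has volume at least $(2r/\sqrt d)^d$. We may therefore take $M=e^\beta(3\sqrt{d\|\Sigma\|}/r)^d$. ∎

**Remark 3.** The same norm bound shows that, in stationarity, every $F\in L^2(\mu)$ has integrated autocorrelation time at most $CNd^{45}$. Measured in updates per walker, this bound depends on neither the target nor the ensemble size.

The next result, proved in Appendix E, shows which features of Theorem 1 cannot be improved.

**Proposition 1.** If $2\le N\le d+1$, then $\gamma=0$ for every density $\pi$. If $\pi$ is uniform on a convex body, then $\gamma\le4/(Nd^3)$ for every $N\ge2$.

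## 3. Implementations and Related Samplers

### 3.1 Sequential and Parallel Sweeps

In practice, every walker is updated once per sweep. In the *sequential* version of Goodman and Weare, the walkers are updated in a fixed order, each using a uniformly chosen partner. In the *randomly split* version, the default in emcee 3, each sweep begins by dividing the walkers uniformly at random into two halves. The halves are updated in turn, and each walker uses a uniformly chosen partner from the other half.

These chains need not be reversible. We compare them with $P$ by a telescoping argument of the kind used to compare scan orders for Gibbs samplers (see Gaitonde and Mossel, 2024).

**Theorem 3.** Under the hypotheses of Theorem 2, the law after $k$ sweeps of either version is within total variation distance
$$M^{N/2}\exp\Big(-\frac{ck}{N^2d^{45}}\Big)$$
of $\mu$.

**Proof.** Given the split, if there is one, a sweep acts on densities relative to $\mu$ as a product $K^{(N)}\cdots K^{(1)}$. Each factor averages $P_{ij}$ over the allowed partners $j$ of one walker $i$. All norms in this proof are in $L^2(\mu)$.

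For a mean-zero function $F_0$, define
$$F_l=K^{(l)}F_{l-1},\qquad \mathcal E_l(F)=\langle F,(I-K^{(l)})F\rangle,\qquad a_l=\mathcal E_l(F_{l-1}),\qquad a=\sum_la_l.$$
By Lemma 7 and the spectral theorem,
$$\|F_{l-1}\|^2-\|F_l\|^2\ge2c_0a_l,\qquad \|F_l-F_{l-1}\|^2\le2a_l .$$
The second inequality gives $\|F_0-F_{l-1}\|^2\le2Na$, so
$$\mathcal E_l(F_0)\le2a_l+4\|F_0-F_{l-1}\|^2\le2a_l+8Na.$$
Thus $\sum_l\mathcal E_l(F_0)\le9N^2a$. Summing the first inequality now yields
$$\|F_N\|^2\le\|F_0\|^2-\frac{2c_0}{9N^2}\sum_l\mathcal E_l(F_0).$$
After averaging over the split, each walker's partner is uniform among the other walkers. The last sum therefore has mean $N\mathcal E(F_0)$. By Jensen's inequality, a sweep contracts the squared norm of mean-zero functions by the factor $1-2c_0\gamma/(9N)$. We conclude as in Theorem 2. ∎

### 3.2 The Snooker Algorithm and Ensemble Langevin Dynamics

The snooker algorithm of Gilks et al. (1994) chooses the pair $(i,j)$ in the same way. It then draws $z\in\mathbb R$ exactly from the density proportional to $|z|^{d-1}\pi(X_j+z(X_i-X_j))$.

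The ensemble Langevin dynamics of Garbuno-Inigo et al. (2020) has the Dirichlet form
$$\mathcal D(F)=\sum_iE_\mu\big[\nabla_iF^\top\widehat\Sigma(X)\nabla_iF\big],$$
where $\widehat\Sigma(X)=N^{-1}(\Pi X)^\top\Pi X$ is the empirical covariance of the walkers.

**Corollary 1.** Under Assumptions 1 and 2, the snooker algorithm has spectral gap at least $c/(Nd^{45})$. Moreover, $\operatorname{Var}_\mu(F)\le CNd^{45}\,\mathcal D(F)$ for every continuously differentiable $F\in L^2(\mu)$.

**Proof.** The snooker update $\Gamma_{ij}$ is the conditional expectation given the walkers other than $i$ and the line through $X_i$ and $X_j$. The move $P_{ij}$ preserves this information. Hence $I-P_{ij}\preceq2(I-\Gamma_{ij})$, which gives the first claim.

For the second claim, write $X^z=T_{ij}(1-z)X$. By reversibility, moves with $z<1$ and $z>1$ contribute equally to the Dirichlet form, so
$$\langle F,(I-P_{ij})F\rangle=\int_1^2\!\!\int g(z)\min\{\mu(X),z^{d-1}\mu(X^z)\}\,(F(X^z)-F(X))^2\,dX\,dz .$$
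By log-concavity, the minimum is at most $y^{d-1}\mu(X^y)$ for every $y\in[1,z]$. Also $(F(X^z)-F(X))^2\le\int_1^z(\partial_yF(X^y))^2dy$. Changing variables from $X$ to $X^y$ bounds the display by
$$\int_1^2y^{-3}dy\;E_\mu\big[(\nabla_iF\cdot(X_i-X_j))^2\big]\le2N\,E_\mu\big[\nabla_iF^\top\widehat\Sigma\,\nabla_iF\big].$$
Averaging over pairs gives $\mathcal E(F)\le2\mathcal D(F)$, and Theorem 1 applies. ∎

## 4. Conclusions

We have shown that the stretch move mixes in polynomial time on every log-concave target once it has $d+2$ walkers. Its spectral gap has a lower bound that does not depend on the target, and a badly scaled initialization costs only a logarithmic factor. The main step is to compare the chain with a Gaussian step along random segments that move steadily away from the flat ensembles.

Two questions remain. We have not optimized the exponent of $d$, whose best worst-case value lies between $3$ and $45$. Our result for parallel sweeps also relies on redrawing the split, and it does not cover a split that is fixed once and for all.

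## Appendix A. Proof of Lemma 1

Write $A_k=A_k(s)$. By the triangle inequality and the definition of $w$,
$$\omega(Y)w(Y)\le\sum_{k=1}^mE\Big[|f(A_kY)-f(A_{k-1}Y)|\,\min\{\mu(A_kY),\mu(A_{k-1}Y)\}\Big].$$
Integrate over $Y$. In the $k$th term, condition on $s_1,\dots,s_{k-1}$ and substitute $X=A_{k-1}Y$. The Jacobian of this substitution is at least $(1-\theta)^{md}\ge1/2$. We then have $A_kY=T_k(s_k)X$, where $s_k$ has density $1/\theta$ on $[0,\theta]\subset[0,1/(2d)]$. So the $k$th term is at most $2J_k/\theta$. Summing over $k$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**Reduction to a statement about matrices.** Since $\sigma(Y)>0$, the pseudoinverse $(\Pi Y)^+$ is a left inverse of $\Pi Y$ and has norm $1/\sigma(Y)$. Put $B=(Y'-Y)(\Pi Y)^+\Pi$. Then
$$Y'=(I+B)Y,\qquad B\mathbf 1=0,\qquad |B|_1\le n\|B\|_F\le\delta .$$
It suffices to show that the laws of $A=A_m(s)$ and $A(I+B)$ are within $1/10$ in total variation. Both matrices lie in the affine space $\{A:A\mathbf 1=\mathbf 1\}$. We identify this space with $\mathbb R^m$ through the off-diagonal entries, and write $\varphi(s)$ for the point corresponding to $A_m(s)$.

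**The density of $A$.** Write $T_k(s_k)=I+s_kL_k$. Then $|L_k|_1=2$, and the off-diagonal part of $L_k$ is the $k$th coordinate vector of $\mathbb R^m$. We have
$$\partial_kA_m=(I+M_1)L_k(I+M_2),$$
where $|M_1|_1,|M_2|_1\le4m\theta\le1$, as in (2). Therefore $|\partial_kA_m-L_k|_1\le\kappa:=24m\theta$.

It follows that $D\varphi-I$ has $\ell^1\to\ell^1$ norm at most $\kappa$ on the cube $[0,\theta]^m$. Hence $s\mapsto s-\varphi(s)$ is $\kappa$-Lipschitz in $\ell^1$, the map $\varphi$ is injective, and
$$(1-\kappa)^m\le|\det D\varphi|\le(1+\kappa)^m.$$
On $\mathcal A=\varphi([0,\theta]^m)$, the density of $A$ thus lies between
$$p_-=\theta^{-m}(1+\kappa)^{-m}\qquad\text{and}\qquad p_+=\theta^{-m}(1-\kappa)^{-m}.$$

**The perturbed matrix usually stays in $\mathcal A$.** Let $\rho=4\delta=\theta/(40m)$. With probability at least $1-2m\rho/\theta=19/20$, the vector $s$ lies in $[\rho,\theta-\rho]^m$. Fix such an $s$, and let $y\in\mathbb R^m$ correspond to $A(I+B)$. By (2),
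$$|y-\varphi(s)|_1\le|AB|_1\le2\delta=\rho/2.$$
The closed $\ell^1$ ball of radius $\rho$ about $s$ lies in the cube. Since $\kappa\le1/2$, the map $s'\mapsto s'-\varphi(s')+y$ is a contraction of this ball into itself. Its fixed point satisfies $\varphi(s')=y$, so $y\in\mathcal A$.

**Comparison of the laws.** Right multiplication by $I+B$ preserves the sum of each row. On the hyperplane of rows that sum to one, its Jacobian is $\det(I+B)$. So it multiplies volumes in $\mathbb R^m$ by $|\det(I+B)|^n\ge(1-\delta)^{n^2}$. For every measurable $\mathcal B\subset\mathbb R^m$, we obtain
$$\begin{aligned}
\Pr(A(I+B)\in\mathcal B)&\le\frac1{20}+\frac{p_+}{(1-\delta)^{n^2}}\operatorname{vol}(\mathcal B\cap\mathcal A)\\
&\le\frac1{20}+\frac{p_+}{p_-(1-\delta)^{n^2}}\Pr(A\in\mathcal B).
\end{aligned}$$
Since $m\kappa=0.012$ and $n^2\delta\le10^{-3}$, the last ratio is at most $1.05$. Hence $\Pr(A(I+B)\in\mathcal B)\le\Pr(A\in\mathcal B)+1/10$. Applying this also to the complement of $\mathcal B$ finishes the proof. ∎

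## Appendix C. Proof of Lemma 3

The standard bound $\Pr(\|G\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001) gives $\Pr(\|G\|>R)\le e^{-2n}<0.001$.

For $\lambda\ge0$, let
$$Z(\lambda)=\lambda\Pi X+\Pi G\in\mathbb R^{(d+1)\times d}.$$
Then $\sigma(X_t)=t\,\sigma_{\min}(Z((1-t)/t))$, so we must bound $\sigma_{\min}(Z(\lambda))$ from below for all $\lambda\ge0$.

**A single value of $\lambda$.** Suppose $\|Z(\lambda)v\|\le8\epsilon$ for a unit vector $v$. Some coordinate of $v$ has magnitude at least $d^{-1/2}$. The corresponding column is then within $8\epsilon\sqrt d$ of the span of the other columns.

The columns are independent shifted standard Gaussians, and that span has codimension at least two. A standard Gaussian in the plane gives mass at most $r^2/2$ to any disc of radius $r$. A union bound over the columns gives
$$\Pr\big(\sigma_{\min}(Z(\lambda))\le8\epsilon\big)\le32d^2\epsilon^2. \tag{10}$$

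**A net whose size does not depend on $X$.** By polar decomposition, $\Pi X=R\,OW$, where $O$ has orthonormal columns and $W\succeq0$ is a $d\times d$ matrix. Let $D(\lambda)=(I+\lambda W)^{-1}$. Since $\lambda WD(\lambda)=I-D(\lambda)$,
$$Z(\lambda)D(\lambda)=RO+(\Pi G-RO)D(\lambda). \tag{11}$$
The matrices $D(\lambda)$ decrease in the semidefinite order, so
$$\|D(\lambda)-D(\lambda')\|\le|\operatorname{tr}D(\lambda)-\operatorname{tr}D(\lambda')|.$$
The trace is continuous, starts at $d$, and stays in $(0,d]$. Choose one $\lambda$ for each value $d-k\epsilon/(2R)$, $k=0,1,\dots$, that it attains. This gives a deterministic set $\Lambda$ of at most $3dR/\epsilon$ points. For every $\lambda\ge0$ there is a $\lambda'\in\Lambda$ with $\|D(\lambda)-D(\lambda')\|\le\epsilon/(2R)$.

**Passing to the net.** Suppose that $\|G\|\le R$ and $\sigma_{\min}(Z(\lambda))<\epsilon$ for some $\lambda$. Because $\|D(\lambda)\|\le1$, we also have $\sigma_{\min}(Z(\lambda)D(\lambda))<\epsilon$. By (11), the corresponding $\lambda'\in\Lambda$ satisfies $\sigma_{\min}(Z(\lambda')D(\lambda'))\le2\epsilon$. So there is a unit vector $v$ with
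$$\|Z(\lambda')v\|\le2\epsilon\|(I+\lambda'W)v\|.$$
Now $R\|\lambda'Wv\|=\|\lambda'\Pi Xv\|\le\|Z(\lambda')v\|+R$. Therefore
$$\|Z(\lambda')v\|\le2\epsilon\big(2+\|Z(\lambda')v\|/R\big).$$
Since $\epsilon\le R/4$, this implies $\|Z(\lambda')v\|\le8\epsilon$.

By (10), the probability that this happens for some $\lambda'\in\Lambda$ is at most $96d^3R\epsilon=0.048$. Hence $\Pr(\mathcal G_X)\ge9/10$. ∎

## Appendix D. Proof of Lemma 7

The function
$$\psi(z)=U(X_i)-U(X_j+z(X_i-X_j))+(d-1)(z-1)$$
is concave, with values in $[-\infty,\infty)$, and $\psi(1)=0$. It is therefore nonpositive on at least one of the intervals $[1/2,1]$ and $[1,2]$. On that interval, the acceptance ratio satisfies
$$(ze^{1-z})^{d-1}e^{\psi(z)}\le ze^{1-z},$$
because $d\ge2$ and $ze^{1-z}\le1$. Let $c_0>0$ be the smaller of the integrals of $g(z)(1-ze^{1-z})$ over the two intervals. The rejection probability is at least $c_0$.

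It follows that $K=c_0I+(1-c_0)K'$ for a reversible Markov kernel $K'$. Since $K'\succeq-I$, we get $I+K\succeq2c_0I$. ∎

## Appendix E. Proof of Proposition 1

Let $2\le N\le d+1$. Form the $N\times N$ matrix whose columns are $\mathbf 1$ and the first $N-1$ columns of $X$. An accepted move multiplies this matrix on the left by $T_{ij}(1-z)$, whose determinant is $z>0$. So the sign of its determinant never changes. This sign is almost surely nonzero, and exchanging two walkers reverses it. It is therefore a nonconstant invariant function, and $\gamma=0$.

Now let $\pi$ be uniform on a convex body, and let $F(X)$ be the first coordinate of $X_1$. A proposal with $z<1$ stays in the body and is accepted with probability $z^{d-1}$. By reversibility, moves with $z<1$ and $z>1$ contribute equally to $\mathcal E(F)$. Since $g\le1$,
$$\mathcal E(F)=\frac{2\operatorname{Var}_\mu(F)}N\int_{1/2}^1g(z)z^{d-1}(1-z)^2\,dz\le\frac{4\operatorname{Var}_\mu(F)}{Nd(d+1)(d+2)}.$$
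This proves $\gamma\le4/(Nd^3)$. ∎
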